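# THE PRICE OF A CLOCK: COVERAGE AND CERTAINTY WITH BOUNDED MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exploration with certainty maximizes pooled state entropy under a budget $\varepsilon$ on snapshot entropy, the uncertainty about the state once the time is known. Its policies read an exact clock. We ask how much coverage survives when that clock is replaced by $m$ states of memory and every action stalls with probability at least $p\le1/2$.

For $\varepsilon\ge3$, the largest coverage over all such environments, horizons and discounts is

$$2\varepsilon+\log_2(\varepsilon+p^{-m})\pm O(\log 2m)\quad\text{bits}.$$

The upper bound holds for every budget and does not depend on the number of states. For a stationary policy, therefore, asymptotically at least half of the coverage is disagreement between runs. With an exact clock, two bits of budget permit unbounded coverage. In between, each memory state is worth $\log_2(1/p)$ bits, and counting time modulo $m$ attains this rate. The proof rests on maximal inequalities for Markov chains that need not be reversible.

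## 1 INTRODUCTION

A reward-free explorer can cover a state space by following one long route, or by going somewhere different on each run. The pooled entropy $C$ of Hazan et al. (2019) rewards both. Anonymous (2027) separates them through the snapshot entropy $U$, the average entropy of the state at a known time, and proposes to maximize $C$ subject to $U\le\varepsilon$. That work uses time-dependent policies because a stationary policy cannot act differently on two visits to one state. Under noise, the clock has a second use, even on routes that never revisit a state: it tells the agent whether it is late.

A corridor shows the effect. An agent tries to advance at each of $K$ steps, and each attempt fails with probability $p$. Its position is binomial, so for large $K$

$$C\approx\log_2K,\qquad U\approx\tfrac12\log_2(pK),\qquad C\approx2U+\log_2(1/p).$$

An agent with a clock can instead aim for a slower pace and hurry when it falls behind. It then covers a constant fraction of the same distance with bounded $U$.

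It is not evident that the first agent's difficulty is unavoidable. Another environment might offer loops, shortcuts, or millions of rarely occupied states in which to record progress. A little memory might also have better uses than counting time. We show that none of these possibilities changes the leading terms.

**Contributions.**

**C1. The trade-off.** We determine the largest coverage compatible with budget $\varepsilon$, stall probability $p$ and $m$ memory states, up to $O(\log 2m)$ bits (Theorem 1). For stationary policies the error is an absolute constant.

**C2. Maximal inequalities.** If a Markov chain stays put with probability at least $p$ in every state, its state laws satisfy $\sum_x\max_{t<K}d_t(x)^2\le2+2\lceil\log_2K\rceil/p$. A version for arbitrary chains removes the horizon from the bound.

**C3. Matching policies.** A clock of period $m$ attains the term $p^{-m}$. A stationary policy that repeatedly slows down attains the term $\log_2\varepsilon$.

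**C4. Noisy benchmarks.** On the noisy $n$-cycle of Anonymous (2027), coverage $\log_2n-O(1)$ at bounded snapshot entropy needs $\Theta(\log n)$ memory states. A stationary policy needs a budget of about $\frac12\log_2n$ bits or more.

## 2 RELATED WORK

**Entropy objectives and memory.** The closest work is Anonymous (2027). It proves a lower bound on $U$ from one-step transition noise and evaluates a stationary ablation. That bound involves neither coverage nor memory. Mutti et al. (2022) show that history dependence matters for single-run entropy. Akshay et al. (2026) show that memoryless strategies do not suffice for keeping the entropy of every state law low. Doyen et al. (2019) study the memory needed to concentrate almost all probability in one state. We know of no earlier bound on coverage in terms of snapshot entropy, noise and memory alone.

**Markov chains as clocks.** The difference $C-U$ is the mutual information between state and time, which Robu et al. (2019) study for very small chains. Known limits on stochastic clocks use the number of states to bound the precision of a tick (Aldous & Shepp, 1987; Woods et al., 2022) or the persistence of oscillations (Dmitriev & Dynkin, 1946; Baumann & Linnhoff-Popien, 2026). Here the number of states is unrestricted, and only an average entropy is bounded.

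**Proof techniques.** Norris et al. (2017) bound $\sum_x\sup_td_t(x)$ for reversible chains in terms of the stationary law. We bound a sum of squares and assume no reversibility. Our starting point is the cancellation of colliding paths in a determinant, due to Karlin & McGregor (1959). Planar areas also appear in the correlation bounds of Ohga et al. (2023).

## 3 PROBLEM DEFINITION

Logarithms are base 2. The letter $c$ denotes a positive absolute constant that may change between occurrences.

Consider a finite MDP with state set $\mathcal S$, transition law $P$ and any initial distribution. Fix a horizon $K$ and a discount $\gamma\in(0,1)$. Draw a time $T$, independently of the run $(S_t)$, with probabilities $w_t\propto\gamma^t$ for $0\le t<K$. Following Anonymous (2027), the *coverage* and the *snapshot entropy* are

$$C=H(S_T),\qquad U=H(S_T\mid T).$$

The MDP is *$p$-stalling* if $P(s\mid s,a)\ge p$ for all states and actions. Section 6 treats other noise models.

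A policy with *$m$ memory states* keeps a variable $Z_t\in\{1,\dots,m\}$. It draws $A_t$ given $(S_t,Z_t)$, and draws $Z_{t+1}$ given $(S_t,Z_t,A_t,S_{t+1})$. Both rules may be randomized, but neither depends on $t$. The memory is not subject to stalls. Stationary policies have $m=1$, and policies of period $m$ are obtained by storing $t\bmod m$.

### 3.1 Exploration with certainty and bounded memory

Let $C^\star(\varepsilon,m,p)$ be the supremum of $C$ over all $p$-stalling MDPs, all $K$ and $\gamma$, and all policies with $m$ memory states that satisfy $U\le\varepsilon$.

**Theorem 1 (The price of a clock).** *For $0<p\le1/2$, $m\ge1$ and $\varepsilon\ge3$,*

$$-\log m-c\ \le\ C^\star(\varepsilon,m,p)-\big[\,2\varepsilon+\log(\varepsilon+p^{-m})\,\big]\ \le\ 9\log m+c.$$

*The upper bound holds for every $\varepsilon\ge0$.*

The upper bound is Theorem 6, and the lower bound follows from Proposition 7.

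Two consequences hold for fixed $p$. First, a stationary policy on $n$ states has

$$I(T;S_T)=C-U\le\tfrac12\log n+\tfrac12\log\log n+O_p(1),$$

about half of the general bound $\log n$. Second, at a fixed budget $\varepsilon\ge3$, coverage $C\to\infty$ requires $(1-o(1))\,C/\log(1/p)$ memory states. Asymptotically this many suffice in some environment.

## 4 FROM COLLISIONS TO COVERAGE

In this section $(Y_t)$ is a time-homogeneous Markov chain on a finite set, with transition matrix $Q$ and state laws $d_t=d_0Q^t$.

**An area that noise destroys.** For vectors $u,v$, define

$$A(u,v)=\tfrac12\sum_{x,y}|u(x)v(y)-u(y)v(x)|.$$

This is the area of the Minkowski sum of the planar segments from $0$ to $(u(x),v(x))$. For probability vectors it lies in $[0,1]$. When independent runs started from $u$ and $v$ collide, their contributions cancel.

**Lemma 2 (Area loss).** *For probability vectors $u,v$,*

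$$\sum_yQ(y,y)\,\big|(uQ)(y)\,v(y)-u(y)\,(vQ)(y)\big|\ \le\ A(u,v)-A(uQ,vQ).$$

We apply the lemma to averages of $d_t$ over two adjacent time windows. A sharp peak in $t\mapsto d_t(x)$ consumes area, and only one unit of area is available for each window length.

**Theorem 3 (Stationary policies).** *If $Q(x,x)\ge p$ for every $x$, then*

$$\sum_x\max_{0\le t<K}d_t(x)^2\le2+\frac{2\lceil\log K\rceil}{p}.$$

*Consequently, every stationary policy in a $p$-stalling MDP satisfies $C\le2U+\log(2+2\lceil\log K\rceil/p)$, for any time weights on $\{0,\dots,K-1\}$.*

The square in the first inequality is the source of the factor two in the second (Section B.3).

**Removing the horizon.** A chain that includes memory may never stay put. We therefore need an inequality for arbitrary chains, and one holds after smoothing in time. Write

$$\tilde d^{\,\sigma}_t=\sum_{|i|<\sigma}\frac{\sigma-|i|}{\sigma^2}\,d_{t+i},\qquad \mu_N=\frac1N\sum_{0\le t<N}d_t .$$

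**Proposition 4 (Arbitrary chains).** *If $\sigma$ and $N$ are powers of two with $1\le\sigma\le N/8$, then*

$$\sum_x\max_{N\le t<2N}\tilde d^{\,\sigma}_t(x)^2\le c\Big(1+\frac N{\sigma^2}+H(\mu_N)\Big).$$

The proof shows that the total area over all dyadic window lengths is controlled by the entropy $H(\mu_N)$ and the term $N/\sigma^2$ (Section B.4).

**Stalls supply the smoothing.** During $m$ consecutive stalls, the memory must repeat a value. The agent cannot later tell how often it traversed the resulting loop. For $0\le r<k$, let $R_t^{k,r}$ count the times $s\equiv r\pmod k$ with $0\le s\le t-k$ and $Y_s=Y_{s+k}$.

**Lemma 5 (Repeats blur time).** *For every integer $i\ge0$ with $ki\le t$,*

$$\mathbb P\big(Y_t=x,\ R_t^{k,r}\ge i^2\big)\le d_{t-ki}(x)+d_{t+ki}(x).$$

Up to factors polynomial in $m$, there are $p^mN$ repeats by time $N$. We may thus take $\sigma^2\approx p^mN$ in Proposition 4, which produces the term $p^{-m}$.

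**Theorem 6 (Bounded memory).** *Let $Y_t=(S_t,Z_t)$ be a Markov chain on $\mathcal S\times\{1,\dots,m\}$. Suppose $\mathbb P(S_{t+1}=S_t\mid Y_t=y)\ge p$ for every $y$, where $0<p\le1/2$. Then, for all $K\ge1$ and $\gamma\in(0,1)$,*

$$C\le2U+\log(U+p^{-m})+9\log m+c.$$

Every policy with $m$ memory states in a $p$-stalling MDP induces such a chain. Letting $K\to\infty$ gives the same bound for the infinite-horizon discounted objectives.

## 5 POLICIES THAT ATTAIN THE LIMIT

In the *jump MDP*, the states are $0,\dots,n-1$ and the run starts at $0$. An action names a state. The agent moves there with probability $1-p$ and otherwise stays where it is.

**Proposition 7.** *Let $0<p\le1/2$ and $\varepsilon\ge3$. In each case below there are $n$, $K$ and $\gamma$ for which the jump MDP has a policy with $U\le\varepsilon$ and the stated coverage.*

*(a) For every $m\ge1$, a deterministic policy of period $m$ attains $C\ge2\varepsilon+m\log(1/p)-\log m-12$.*

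*(b) A stationary policy attains $C\ge2\varepsilon+\log\varepsilon-c$.*

Since $\log(\varepsilon+p^{-m})\le1+\max\{\log\varepsilon,\ m\log(1/p)\}$, this completes Theorem 1.

The policy in (a) knows its delay modulo $m$ and corrects that much. It loses time permanently only after $m$ stalls in a row. With an exact clock, the same policy has $U\le2$ and $C\ge\log K-2$ for every $K\ge2$.

The policy in (b) moves to new states half as often in each successive phase. Timing errors inherited from earlier phases are then no larger in order than those of the current phase. The phase index adds coverage at bounded extra cost (Section B.7).

## 6 CONSEQUENCES FOR NOISY BENCHMARKS

**Noise without stalls.** Short forced returns have the same effect as stalls.

**Corollary 8.** *Replace the hypothesis of Theorem 6 by $\mathbb P(S_{t+k}=S_t\mid Y_t=y)\ge p$ for every $y$. Then its conclusion holds with an additional $\log k$ on the right.*

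This covers the noisy rooms and the slippery grid of Anonymous (2027), with $k=2$. For replacement probability $\eta$, take $p=\eta/R$ with $R\ge2$ rooms, and $p=(\eta/4)^2$ on a grid of any size.

**The noisy cycle.** On the directed $n$-cycle, the agent starts at $0$ and chooses to advance or wait. The other action is executed with probability $q\in(0,1/2)$. The benchmark of Anonymous (2027) has $q=0.05$. The uncertainty floor proved there stays below one bit for every $n$.

**Proposition 9.** *Fix $q$, and let $K=n\ge2$ and $\gamma=1-1/n$. A policy of period $O_q(\log n)$ has $C\ge\log n-O_q(1)$ and $U=O_q(1)$. Every policy with both properties has $\Omega_q(\log n)$ memory states. Every stationary policy with this coverage has*

$$U\ge\tfrac12\log n-\tfrac12\log\log n-O_q(1).$$

Thus $\log\log n+O_q(1)$ bits of memory are necessary and sufficient.

## 7 CONCLUSION

Under stall noise, a bit of snapshot entropy buys two bits of coverage, and a memory state buys $\log(1/p)$ bits. No environment improves these leading rates, and simple policies attain them. Stationary policies are consequently far from certain when they explore broadly, while a very short periodic clock can be enough.

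The bounds leave a gap of $O(\log m)$ bits, and the matching constructions assume $\varepsilon\ge3$. The constants are not optimized, so the results describe scaling and do not predict numerical values on small benchmarks.

## GUIDE TO THE APPENDIX

Section A lists standard facts. Sections B.1 to B.6 prove the upper bounds, Section B.7 gives the constructions, and Section B.8 treats the benchmarks.

## A BACKGROUND

Besides the chain rule and concavity of entropy, we use the following facts (Cover & Thomas, 2006; Boucheron et al., 2013).

**(F1)** A nonnegative integer variable of mean at most $a$ has entropy at most $(a+1)\log(a+1)-a\log a\le\log(e(a+1))$. For $a=1$ the first bound is 2.

**(F2)** An integer variable of variance at most $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$.

**(F3)** A binomial variable of mean $a$ is below $a/2$ with probability at most $e^{-a/8}$.

**(F4)** (Efron–Stein.) If $F$ is a function of independent Bernoulli($p$) variables, then $\operatorname{Var}F\le p(1-p)\sum_i\mathbb E(\Delta_iF)^2$. Here $\Delta_iF$ is the change in $F$ when variable $i$ is switched from 0 to 1.

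The area $A$ is a seminorm in each argument. It satisfies $A(u,v)\le\|u\|_1\|v\|_1$ and $A(u,v)=A(u,v-u)$. Hence, for probability vectors,

$$A(u,v)\le\|u-v\|_1,\qquad|A(u,v)-A(u',v')|\le\|u-u'\|_1+\|v-v'\|_1.\tag{1}$$

## B PROOFS OF THE RESULTS IN SECTIONS 4 TO 6

### B.1 Proof of the area loss (Lemma 2)

Let $D(x,x')=u(x)v(x')-u(x')v(x)$. The corresponding determinant for $uQ,vQ$ at $(y,y')$ is $\sum_{x,x'}D(x,x')Q(x,y)Q(x',y')$, and it vanishes when $y=y'$. Applying the triangle inequality only to the pairs $y\ne y'$ gives

$$2A(uQ,vQ)\le2A(u,v)-\sum_y\sum_{x,x'}|D(x,x')|\,Q(x,y)Q(x',y).$$

In the inner sum, keep the terms with $x=y$ or $x'=y$. Since $D(y,y)=0$, they total

$$2Q(y,y)\sum_x|D(x,y)|\,Q(x,y)\ \ge\ 2Q(y,y)\,\big|(uQ)(y)v(y)-u(y)(vQ)(y)\big|.\qquad\square$$

### B.2 A window lemma (used for Theorem 3 and Proposition 4)

Let $(f_t)$ be any sequence of probability vectors, and fix integers $t_0<t_1$. For $\ell\ge1$, define

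$$u_t^\ell=\frac1\ell\sum_{i=0}^{\ell-1}f_{t+i},\qquad M_\ell(x)=\max_{t_0-\ell<t<t_1}u_t^\ell(x),$$

$$W_t^\ell(x)=u^\ell_{t+1}(x)\,u^\ell_{t+\ell}(x)-u^\ell_t(x)\,u^\ell_{t+\ell+1}(x).$$

**Lemma 10.** *(a) For every $x$,*

$$M_\ell(x)^2-M_{2\ell}(x)^2\le2\sum_{t_0-2\ell<t<t_1}|W_t^\ell(x)|.$$

*(b) For every integer $b\ge1$,*

$$\sum_{0\le t<b}\|u_t^\ell-u_{t+\ell}^\ell\|_2^2\le2\ell\Big(1+\sum_{0\le t<b+\ell}\|W_t^\ell\|_1\Big).$$

*Proof.* Fix $x$ and put

$$a_t=u_t^\ell(x),\qquad s_t=a_t+a_{t+\ell}=2u_t^{2\ell}(x),\qquad\beta_t=\frac{a_t-a_{t+\ell}}{s_t}\in[-1,1],$$

with $\beta_t=0$ when $s_t=0$. If $s_i,s_{i+1}>0$, expanding gives $s_is_{i+1}(\beta_{i+1}-\beta_i)=2W_i^\ell(x)$.

For $t-\ell\le i\le t$, the window $[i,i+2\ell)$ contains $[t,t+\ell)$, so $s_i\ge a_t$. Telescoping yields the following inequality, which is trivial when $a_t=0$:

$$a_t^2\,|\beta_t-\beta_{t-\ell}|\le2\sum_{i=t-\ell}^{t-1}|W_i^\ell(x)|.\tag{2}$$

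(a) Let $t$ attain $M=M_\ell(x)$, and let $M'=M_{2\ell}(x)$. We may assume $M>M'$. Both $s_t$ and $s_{t-\ell}$ lie in $[M,2M']$. Therefore

$$\beta_t=\frac{2M}{s_t}-1\ge\frac M{M'}-1,\qquad-\beta_{t-\ell}=\frac{2M}{s_{t-\ell}}-1\ge\frac M{M'}-1.$$

The left side of (2) is thus at least $2M^2(M-M')/M'\ge M^2-M'^2$.

(b) We have $(a_t^2-a_{t+\ell}^2)\beta_t=(a_t-a_{t+\ell})^2$. Summation by parts gives

$$\sum_{t=\ell}^{b+\ell-1}a_t^2(\beta_t-\beta_{t-\ell})=\sum_{t=0}^{b-1}(a_t-a_{t+\ell})^2+\sum_{t=b}^{b+\ell-1}a_t^2\beta_t-\sum_{t=0}^{\ell-1}a_t^2\beta_t.$$

By (2), the left side is at most $2\ell\sum_{0\le i<b+\ell}|W_i^\ell(x)|$. After summing over $x$, each of the last two sums has absolute value at most $\ell$. $\square$

### B.3 Proof of the stationary bound (Theorem 3)

*Step 1: negative times.* Let $J=\lceil\log K\rceil$. Add a deterministic corridor of $2^J$ new states, whose last state leads to a draw from $d_0$. Start at its first state at time $-2^J$. The resulting laws $f_t$ evolve by one stochastic matrix and equal $d_t$ for $t\ge0$. Use Section B.2 with $t_0=0$ and $t_1=K$. Sums over $x$ below range over the original states.

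*Step 2: one unit of area per scale.* Lemma 2, applied to the extended chain, gives

$$p\sum_x|W_t^\ell(x)|\le A(u_t^\ell,u_{t+\ell}^\ell)-A(u_{t+1}^\ell,u_{t+\ell+1}^\ell).$$

The right side telescopes to at most 1. By Lemma 10(a),

$$\sum_x\big(M_\ell(x)^2-M_{2\ell}(x)^2\big)\le2/p\qquad(\ell=1,2,4,\dots,2^{J-1}).$$

At the top scale, the windows contain at most $K+2^J$ nonnegative times in total. Hence $\sum_xM_{2^J}(x)^2\le\sum_xM_{2^J}(x)\le2$. Adding the scales proves the first claim, because $M_1(x)=\max_{0\le t<K}d_t(x)$.

*Step 3: entropy.* Let $\bar d$ be the law of $S_T$. By Jensen's inequality,

$$C-2U=\mathbb E\log\frac{d_T(S_T)^2}{\bar d(S_T)}\le\mathbb E\log\frac{M_1(S_T)^2}{\bar d(S_T)}\le\log\sum_xM_1(x)^2.\tag{3}$$

This proves the second claim. $\square$

### B.4 Proof of the inequality for arbitrary chains (Proposition 4)

Use Section B.2 with $f_t=\frac1\sigma\sum_{i=0}^{\sigma-1}d_{t+i}$, $t_0=N$ and $t_1=2N$. Since $\tilde d^{\,\sigma}_t=u^\sigma_{t-\sigma+1}$, it suffices to bound $\sum_xM_\sigma(x)^2$.

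Let $\ell$ range over the powers of two in $[\sigma,N/8]$. Put $A_t^\ell=A(u_t^\ell,u_{t+\ell}^\ell)$, which is nonincreasing in $t$ by Lemma 2.

*Step 1: area loss without stalls.* Write $u_t=u^\ell_t$ and $Q'=(I+Q)/2$. The diagonal of $Q'$ is at least $1/2$, and replacing $Q$ by $Q'$ halves the determinant in Lemma 2. Two applications of that lemma give

$$\tfrac14\|W_t^\ell\|_1\le A_t^\ell-A(u_tQ',u_{t+\ell}Q')\le A_t^\ell-A(u_tQ'^2,u_{t+\ell}Q'^2).$$

Moreover,

$$u_tQ'^2-u_{t+1}=\frac{u_t-2u_{t+1}+u_{t+2}}4=\frac{d_{t+\ell+\sigma}-d_{t+\ell}-d_{t+\sigma}+d_t}{4\ell\sigma}.$$

This vector has $\ell_1$-norm at most $1/(\ell\sigma)$, and the same holds with $t+\ell$ in place of $t$. By (1),

$$\|W_t^\ell\|_1\le4(A_t^\ell-A_{t+1}^\ell)+\frac8{\ell\sigma}.\tag{4}$$

*Step 2: summing the scales.* Sum (4) over $N/2\le t<2N$ and apply Lemma 10(a):

$$\sum_x\big(M_\ell(x)^2-M_{2\ell}(x)^2\big)\le8A_{N/2}^\ell+\frac{24N}{\ell\sigma}.$$

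The windows of length $N/4$ involve at most $3N/2$ indices in total, so $\sum_xM_{N/4}(x)^2\le\sum_xM_{N/4}(x)\le6$. Therefore

$$\sum_xM_\sigma(x)^2\le6+\frac{48N}{\sigma^2}+8\sum_\ell A_{N/2}^\ell.\tag{5}$$

If $\sigma^4\le N$, the last sum is at most $\log N\le2\sqrt N\le2N/\sigma^2$, and we are done. Assume from now on that $\sigma^4>N$.

*Step 3: adjacent windows are close in $\ell_2$.* Write $\ell=N2^{-j}$. Since $2^j\le N$, we have $1/\sigma\le2^{-j/4}$. Lemma 10(b) and (4) give

$$\frac2N\sum_{0\le t<N/2}\|u_t-u_{t+\ell}\|_2^2\le\frac2N\Big(10\ell+\frac{16N}\sigma\Big)\le52\cdot2^{-j/4}.\tag{6}$$

*Step 4: entropy bounds the total area.* By monotonicity and (1),

$$A^\ell_{N/2}\le\frac2N\sum_{0\le t<N/2}\|u_t-u_{t+\ell}\|_1.$$

Split the norm at the set $E_j=\{x:\mu_N(x)\ge2^{-j/8}\}$, which has at most $2^{j/8}$ elements. By Cauchy–Schwarz and (6), this set contributes at most $8\cdot2^{-j/16}$.

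All laws $d_s$ appearing in the sum have $0\le s<N$. The averages of $u_t$ and of $u_{t+\ell}$ over $t<N/2$ are therefore each at most $2\mu_N$, coordinatewise. Hence

$$A^\ell_{N/2}\le8\cdot2^{-j/16}+4\,\mu_N\{x:\ 8\log(1/\mu_N(x))>j\}.$$

Summing over $j\ge1$ gives $\sum_\ell A^\ell_{N/2}\le c+32H(\mu_N)$. Substitute this in (5). $\square$

### B.5 Proof that repeats blur time (Lemma 5)

The claim is trivial if $i=0$ or $t<r$. Otherwise write $t=r+kn+r'$ with $0\le r'<k$, and let $G=Q^k$.

Delete consecutive repetitions from $Y_r,Y_{r+k},\dots,Y_{r+kn}$. If the reduced sequence is $y_0,\dots,y_j$, then $R_t^{k,r}$ equals $R=n-j$. The probability of this reduced sequence together with $Y_t=x$ is $\omega h_R$, where

$$\omega=d_r(y_0)\Big(\prod_{a<j}G(y_a,y_{a+1})\Big)Q^{r'}(y_j,x),\qquad h_R=\sum_{R_0+\dots+R_j=R}\ \prod_{a=0}^jG(y_a,y_a)^{R_a}.$$

For $R\ge i$, the same reduced sequence contributes $\omega h_{R\pm i}$ to $d_{t\pm ki}(x)$. It thus suffices to show $h_R\le h_{R-i}+h_{R+i}$ whenever $R\ge i^2$.

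We use a classical moment representation. For independent exponential variables $\xi_a$ of mean one, the multinomial theorem gives

$$R!\,h_R=\mathbb E\Big(\sum_aG(y_a,y_a)\,\xi_a\Big)^R.$$

By Cauchy–Schwarz,

$$h_R^2\le h_{R-i}h_{R+i}\prod_{a=1}^i\frac{R+a}{R-i+a}\le h_{R-i}h_{R+i}\exp\Big(\frac{i^2}{R-i+1}\Big).$$

Since $R-i+1\ge i^2-i+1\ge\frac34i^2$, the last factor is at most $e^{4/3}<4$. Thus $h_R\le2\sqrt{h_{R-i}h_{R+i}}\le h_{R-i}+h_{R+i}$. $\square$

### B.6 Proof of the bounded-memory inequality (Theorem 6)

Here $d_t$ is the law of the pair $Y_t$, defined for all $t\ge0$. Let $\theta=p^m$. For $N$ a power of two, put $\Sigma_N=\sum_x\max_{N\le t<2N}d_t(x)^2$. Steps 1 and 2 prove

$$\Sigma_N\le c\,m^7\big(\theta^{-1}+H(\mu_N)\big).\tag{7}$$

*Step 1: many repeats.* Let $\nu=\theta N/(4m)$. If $\nu<64$, then $\Sigma_N\le N\le256m/\theta$, which gives (7). So assume $\nu\ge64$.

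Consider the first $\lfloor N/m\rfloor$ disjoint groups of $m$ consecutive transitions. Given the past, $S$ stays constant throughout a group with probability at least $\theta$. The number of such groups dominates a binomial variable of mean at least $2\nu$. Let $\mathcal G$ be the event that there are at least $\nu$ of them. By (F3), $\mathbb P(\mathcal G^c)\le e^{-\nu/4}$.

In each such group, $m+1$ consecutive values of $Y$ lie in a set of size $m$. The group therefore contains times $s$ and $s+k$ with $Y_s=Y_{s+k}$ and $1\le k\le m$. Different groups give different $s$. There are at most $m^2$ pairs $(k,r)$ with $0\le r<k\le m$. So on $\mathcal G$, some pair has $R_t^{k,r}\ge\nu/m^2$ for all $t\ge N$.

*Step 2: smoothing.* Let $\sigma$ be the power of two in $(\sqrt\nu/2,\sqrt\nu]$. Then $8\sigma\le\nu\le N$ and $N/\sigma^2\le16m/\theta$.

Fix $t\in[N,2N)$ and a pair $(k,r)$. Average Lemma 5 over the integers $0\le i\le\sigma/(2m)$. There are at least $\sigma/(2m)$ of them, and each has $i^2\le\nu/m^2$ and $ki\le\sigma/2$. We obtain

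$$\mathbb P\big(Y_t=x,\ R_t^{k,r}\ge\nu/m^2\big)\le\frac{4m}\sigma\sum_{|j|\le\sigma/2}d_{t+j}(x)\le8m\,\tilde d^{\,\sigma}_t(x).$$

Hence $d_t(x)\le8m^3\tilde d^{\,\sigma}_t(x)+e_t(x)$, where $e_t(x)=\mathbb P(Y_t=x,\mathcal G^c)$. The error term satisfies

$$\sum_x\max_{N\le t<2N}e_t(x)^2\le N\,\mathbb P(\mathcal G^c)^2\le\frac{4m}\theta\,\nu e^{-\nu/2}\le\frac{4m}\theta.$$

Proposition 4 now gives (7).

*Step 3: the time weights.* Let $\Lambda=1/w_0=\sum_{t<K}\gamma^t$. Since $\mathbb P(T\ge t)\le\gamma^t$, we have $\mathbb E(T+1)\le\Lambda$. Also $w_t\le1/\Lambda$. Thus, for $a>0$,

$$\mathbb P(T+1\ge a\Lambda)\le1/a,\qquad\mathbb P(T+1\le a\Lambda)\le a.$$

Integrating these tails gives $\mathbb E|\ln((T+1)/\Lambda)|\le2$.

Let $B=\lfloor\log T\rfloor$, with $B=-1$ when $T=0$. Then $|B-\log(T+1)|\le1$, so $\mathbb E|B-\lfloor\log\Lambda\rfloor|\le c$. Apply (F1) to this absolute value, adding one bit for the sign, and apply it also to $T$. This gives

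$$H(B)\le c,\qquad\mathbb E\log\frac1{(T+1)w_T}=H(T)-\mathbb E\log(T+1)\le c.\tag{8}$$

*Step 4: entropy on each block.* Let $C'=H(Y_T)$ and $U'=H(Y_T\mid T)$. Then $C\le C'$ and $U'\le U+\log m$. Apply the argument of (3) conditionally on $B$:

$$C'-2U'\le H(B)+\mathbb E\log\Sigma_{2^B},\tag{9}$$

where we set $\Sigma_{1/2}=1$ for the block $T=0$.

Suppose $N\le t<2N$ and $t<K$. The weights decrease, so the law of $Y_T$ is at least $Nw_t\mu_N$ coordinatewise. Concavity and nonnegativity of entropy give

$$C'\ge Nw_tH(\mu_N)\ge\tfrac12(t+1)w_tH(\mu_N).$$

Because $(t+1)w_t\le1$, inequality (7) yields

$$\Sigma_{2^B}\le\frac{c\,m^7(\theta^{-1}+C')}{(T+1)w_T}.$$

This also holds when $T=0$. Combining it with (8) and (9),

$$C'\le2U+9\log m+\log(\theta^{-1}+C')+c.\tag{10}$$

*Step 5: removing $C'$ from the right.* We have $\log(\theta^{-1}+C')\le\log\theta^{-1}+1+C'/2$. Since $p\le1/2$, we also have $\log m\le\log\theta^{-1}\le\theta^{-1}$. So (10) implies $C'\le c(U+\theta^{-1})$. Substituting this into the logarithm in (10) proves the theorem. $\square$

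### B.7 Proof of the matching constructions (Proposition 7)

**Part (a).** Let $n=K=\lfloor4^\varepsilon p^{-m}/(512m)\rfloor$. If $K<2$, the claimed coverage is negative and staying put suffices. Otherwise let $\gamma=1-1/K$, so that $w_t\le1/(K(1-1/e))\le2/K$.

In state $s$ at time $t$, the policy aims at $s+1+((t-s)\bmod m)$, capped at $K-1$. By induction $S_t\le t$ and the target is at most $t+1$, so the cap never alters a reachable decision.

*Coverage.* The agent leaves its state with probability $1-p\ge1/2$ at each step and never returns. Each state thus receives at most two visits in expectation and has pooled mass at most $4/K$. Hence

$$C\ge\log K-2\ge2\varepsilon+m\log(1/p)-\log m-12.$$

*Uncertainty.* Write the delay as $t-S_t=mF_t+R_t$ with $0\le R_t<m$. A stall increases the delay by one. A successful move rounds it down to a multiple of $m$.

Thus $R_t$ is at most the length of the current streak of stalls. Its mean is at most $p/(1-p)\le1$, and $H(R_t)\le2$ by (F1).

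The variable $F_t$ is the sum of $\lfloor\text{length}/m\rfloor$ over the maximal streaks among the first $t$ transitions. Turning one success into a stall joins streaks of lengths $a,b\ge0$. This changes $F_t$ by

$$\lfloor(a+b+1)/m\rfloor-\lfloor a/m\rfloor-\lfloor b/m\rfloor\in\{0,1\}.$$

A change requires a window of $m$ transitions, containing the altered one, in which all others are stalls. This has probability at most $mp^{m-1}$. By (F4), $\operatorname{Var}F_t\le Kmp^m\le4^\varepsilon/512$. By (F2),

$$H(S_t)\le2+\tfrac12\log\Big(2\pi e\Big(\frac{4^\varepsilon}{512}+\frac1{12}\Big)\Big)\le\varepsilon.$$

The last step uses $1/12\le4^\varepsilon/768$ and $2\pi e\,(1/512+1/768)<1/16$.

For any horizon $K\ge2$, taking $m\ge K$ in this policy gives $F_t=0$. This proves the statement about exact clocks in Section 5.

**Part (b).** *Step 1: the policy.* For an integer $L\ge1$, let $D=8^L$, $K=LD$ and $n=K2^L$. Define the phase of an integer $x\ge0$ by $j(x)=\min\{L,\lfloor x/D\rfloor+1\}$.

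In state $x$, aim at $x+2^{j(x)}$ with probability $2^{-j(x)}/(1-p)\le1$, and otherwise aim at $x$. The agent then advances with probability $2^{-j(x)}$. No target reached within the horizon exceeds $n-1$. Since $2^L$ divides $D$, each visited state $x$ is a multiple of $2^{j(x)}$.

Choose $\gamma$ so close to 1 that $w_0\le2/K$ and $|\mathbb Ej(T)-L/2|\le1$. This is possible because uniform weights give $\mathbb Ej(T)=(L+1)/2$.

*Step 2: concentration.* The process $S_t-t$ is a martingale whose increments have conditional variance at most $2^{j(S_t)}\le2^L$. By Chebyshev's inequality,

$$\mathbb P(|S_t-t|\ge D)\le K2^L/D^2=L4^{-L}\le2^{-L}.$$

Outside this event, $|j(S_t)-j(t)|\le1$. Hence $\mathbb E2^{j(S_t)}\le2^{j(t)+1}+1\le3\cdot2^{j(t)}$. Summing over earlier times gives $\operatorname{Var}S_t\le6D\,2^{j(t)}$.

*Step 3: uncertainty.* With $j=j(t)$, write $S_t=2^{j-1}F+R$, where $0\le R<2^{j-1}$. The remainder is zero except with probability at most $2^{-L}$, so $H(R)\le1+L2^{-L}\le2$. The standard deviation of $F$ is at most $\sqrt{24D/2^j}+1$. By (F2), $H(S_t)\le\frac12(3L-j)+c$. Thus $U\le\frac54L+c_0$ for an absolute constant $c_0$.

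*Step 4: coverage.* State $x$ receives at most $2^{j(x)}$ visits in expectation, so its pooled mass is at most $2^{j(x)+1}/K$. Also $\mathbb Ej(S_T)\le\mathbb Ej(T)+2$ by Step 2. Therefore

$$C\ge\log K-1-\mathbb Ej(S_T)\ge\tfrac52L+\log L-4.$$

For $\varepsilon\ge2c_0+5$, take $L=\lfloor\frac45(\varepsilon-c_0)\rfloor$. Then $U\le\varepsilon$ and $C\ge2\varepsilon+\log\varepsilon-c$. For smaller $\varepsilon$, staying put suffices after enlarging $c$. $\square$

### B.8 Proofs for the benchmarks (Corollary 8 and Proposition 9)

**Corollary 8.** Condition on $T\bmod k=r$. Then $(T-r)/k$ has truncated geometric weights with discount $\gamma^k$, and the chain $(Y_{r+kj})_{j\ge0}$ satisfies the hypothesis of Theorem 6. Average its conclusion over $r$, using concavity of the logarithm and $C\le\log k+H(S_T\mid T\bmod k)$. $\square$

**Proposition 9.** The cycle is $q$-stalling, so both lower bounds follow from Theorem 6 and $U\le\log n$.

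For the construction, note that $S_t\le t<n$, so no run wraps around. Under any policy, each state is left with probability at least $q$ per step and is never re-entered. Since $w_t\le2/n$, we get $C\ge\log n-\log(2/q)$.

Let $G_t=2S_t-t$, and first consider the policy that advances exactly when $G_t\le0$. The distance $V_t$ from $G_t$ to $\{0,1\}$ rises by one with probability $q$. Otherwise it falls by one, or stays at zero. This chain is monotone and starts at zero, so it is dominated by its stationary geometric law:

$$\mathbb P(V_t\ge v)\le r^v,\qquad r=\frac q{1-q}<1.$$

By (F2), this policy has $H(S_t)=O_q(1)$ at every time.

Now take $v=\lceil2\ln n/\ln(1/r)\rceil$ and $m=2v+1$. A policy of period $m$ can compute the representative of $G_t$ modulo $m$ in $[-v,v]$ and apply the same rule to it. Couple the two policies through the same noise. They agree until $|G_t|>v$, which happens within the horizon with probability at most $nr^v\le1/n$. By Fano's inequality, the periodic policy has

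$$H(S_t)\le O_q(1)+1+\frac{\log n}{n}=O_q(1)$$

at every time. $\square$
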